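# Dealing with Many Unknown Parameters in Best-Arm Identification: Wilks' Theorem for Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping rules for best-arm identification compare a log-likelihood ratio with a threshold. When each arm has several unknown parameters, the available general bounds on this ratio depend on the conditioning of the model and require localizing the estimator. We show that neither is needed for exponential families whose sufficient statistic is log-concave after $r$ observations. This class contains all log-concave natural families ($r=1$), Gaussians with unknown variance ($r=3$) or unknown covariance matrix, and Gaussian graphical models.

In dimension $d$, we prove that Wilks' $\chi^2_d$ approximation holds uniformly over the class as soon as the sample size satisfies $n/r\gg\sqrt d$. For $r=1$ this range is exact, and it allows far fewer observations than parameters. The classical sufficient condition is $n\gg d^{3/2}$. We also show that the log-likelihood ratio is $O(d+\log(1/\delta))$ from $2r$ observations onward, and we give an explicit time-uniform version under adaptive sampling. This yields an asymptotically optimal algorithm whose calibration depends on the model only through $d$ and $r$.

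## 1 Introduction

In best-arm identification (BAI), a learner samples $K$ unknown distributions, called arms, until it can name the best one with prescribed confidence. An arm is rarely described by one unknown number. A reward has an unknown variance, and a treatment has many correlated outcomes. The learner must account for all these parameters when deciding to stop.

We consider arms $\nu_{y_1},\dots,\nu_{y_K}$ from a $d$-dimensional exponential family, indexed by its mean parameter. The value of arm $a$ is $v(y_a)$, where $v$ is a known continuous non-constant function, such as a mean reward or a Sharpe ratio. At each time $t$, a *sampling rule* selects an arm $a_t$ from the past, and a fresh draw from that arm is observed. A *stopping rule* $\tau_\delta$ ends the experiment, and an arm $\hat a_{\tau_\delta}$ is recommended.

**Definition 1 ($\delta$-correct).** An algorithm is $\delta$-correct if, on every instance, $\mathbb P\big(\tau_\delta<\infty,\ \hat a_{\tau_\delta}\notin\arg\max_a v(y_a)\big)\le\delta$.

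The standard stopping rule is a Generalized Likelihood Ratio (GLR) test. Its calibration rests on the statistic

$$L_n=\sup_u\sum_{i=1}^n\log\frac{d\nu_u}{d\nu_y}(X_i),\qquad X_1,\dots,X_n\ \text{i.i.d. with law }\nu_y .$$

For a fixed model, $2L_n$ tends to $\chi^2_d$ (Wilks, 1938). The limit depends only on $d$, but finite-sample bounds usually depend on much more. Jourdan, Degenne and Kaufmann (2023) met this difficulty for Gaussians with unknown variance. Their inequality for $d$-dimensional families needs a preliminary confidence region, and it contains the condition number of the Fisher information over that region. They single out the calibration of stopping rules as a pressing open issue.

We ask when the dimension alone governs $L_n$. We show that it suffices for the sufficient statistic to be log-concave after $r$ observations (Definition 2). With no other assumption on the family or the true parameter, we prove three results.

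- **Order of magnitude.** For $n\ge2r$, $L_n=O(d+\log(1/\delta))$ with probability $1-\delta$, however large $d$ is (Theorem 5).
- **Limit law.** The law of $2L_n$ is close to $\chi^2_d$ whenever $n/r\gg\sqrt d$. For $r=1$, this condition is also necessary for uniform validity (Theorem 6). This is our main theorem.
- **Adaptive sampling.** An explicit threshold holds at all times and for sums over arms (Theorem 8). It gives a $\delta$-correct and asymptotically optimal BAI algorithm (Theorem 10).

**Related work.** Time-uniform bounds for one-parameter families are given by Garivier and Kaufmann (2016) and Kaufmann and Koolen (2021). For several parameters, Maillard (2018), Degenne (2019) and Jourdan et al. (2023) rely on curvature bounds. Chowdhury et al. (2023) treat all exponential families. Their bound concerns an estimator shrunk toward the true parameter, and it involves a family-dependent information gain. For the multinomial family, Agrawal (2020) proved a bound of the same form as Theorem 5.

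In growing dimension, Portnoy (1988) proved Wilks' theorem for exponential families under moment conditions and $d^{3/2}/n\to0$. The general finite-sample results of Spokoiny (2012) and Anastasiou and Reinert (2020) also need more observations than parameters. So does the Bernstein–von Mises theorem of Katsevich (2023) for log-concave families. He et al. (2021) found exact ranges for particular Gaussian tests from their explicit distributions. To our knowledge, no earlier theorem reaches $n\ll d$ for a general class of exponential families. For $n=1$, $L_n$ is the Cramér transform studied in convex geometry (Brazitikos et al., 2024).

Theorem 6 uses the thin-shell theorem of Klartag and Lehec (2025). Our other results use only classical tools.

## 2 Lower Bounds and the GLR Stopping Rule

### 2.1 Log-Concave Families

Consider the densities $\exp(\theta\cdot F(x)-\phi(\theta))$ with respect to a reference measure. Here $F$ takes values in $\mathbb R^d$, and $\theta$ ranges over $\Theta=\{\phi<\infty\}$. For an i.i.d. sample, write $S_n=\sum_{i\le n}F(X_i)$ and $\bar F_n=S_n/n$.

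**Definition 2.** The family is *log-concave of order* $r\ge1$ if $S_m$ has a log-concave density on $\mathbb R^d$ for every $m\ge r$.

This property does not depend on $\theta$. The following examples are checked in Appendix B.

- Every family $e^{\theta\cdot x-\phi(\theta)}\rho(x)\,dx$ on $\mathbb R^d$ with $\rho$ log-concave has order $1$. This includes tilts of the uniform law on a convex body, Gaussian location families truncated to a convex set, and products of exponential laws.
- Gaussians on $\mathbb R^p$ with unknown mean and covariance have $d=p(p+3)/2$ and order $p+2$.
- Products and affine subfamilies of families of order $r$ have order $r$. This covers all Gaussian graphical models.

Let $\mathcal M$ be the interior of the convex hull of the support of $F$. Each $y\in\mathcal M$ is the mean of $F$ under exactly one member $\nu_y$, whose natural parameter is denoted by $\theta_y$. We write $\mathrm{KL}(z,y)$ for $\mathrm{KL}(\nu_z\|\nu_y)$. For $n\ge r$, the maximum likelihood estimator of $y$ is $\bar F_n\in\mathcal M$ almost surely, and

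$$L_n=n\,\mathrm{KL}(\bar F_n,y).$$

### 2.2 Lower Bounds

For $w\in\mathbb R_+^K$ and $z\in\mathcal M^K$, define the transportation costs

$$C(a,b;w,z)=\inf\big\{w_a\mathrm{KL}(z_a,\lambda_a)+w_b\mathrm{KL}(z_b,\lambda_b)\ :\ v(\lambda_b)>v(\lambda_a)\big\},$$

and let $\Phi_a(w,z)=\min_{b\ne a}C(a,b;w,z)$. For an instance $y$ with a unique best arm $a^\star$, the characteristic time is given by $T^\star(y)^{-1}=\max_{w\in\triangle_K}\Phi_{a^\star}(w,y)$, where $\triangle_K$ is the probability simplex.

**Lemma 3 (Garivier and Kaufmann, 2016).** Every $\delta$-correct algorithm satisfies $\mathbb E_y[\tau_\delta]\ge T^\star(y)\log(1/(2.4\delta))$.

Their change-of-measure proof applies unchanged in any dimension. At this order, unknown covariance matrices cost little.

**Lemma 4.** Let the arms be Gaussian on $\mathbb R^p$, with $v$ depending only on the mean vector. Let $T^\star_\Sigma$ and $T^\star$ be the characteristic times for known and unknown covariance matrices. Then $T^\star_\Sigma\le T^\star\le T^\star_\Sigma+K$.

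A large ratio $T^\star/T^\star_\Sigma$ thus occurs only on easy instances, as Jourdan et al. (2023) conjectured for $p=1$. The number of nuisance parameters does not appear in this bound. It enters through the calibration of the stopping rule.

### 2.3 GLR Stopping Rule

Let $N_{t,a}$ be the number of draws of arm $a$ up to time $t$, and let $F_{t,a}$ be their average statistic. Let $\hat a_t\in\arg\max_a v(F_{t,a})$. We use the GLR statistic with each count reduced by $r$:

$$\tau_\delta=\inf\Big\{t:\ \min_aN_{t,a}>r\ \text{ and }\ C(\hat a_t,b;N_t-r,F_t)>c_{\hat a_t,b}(N_t,\delta)\ \text{ for all }b\ne\hat a_t\Big\}.\tag{1}$$

The reduction is a correction for degrees of freedom. For a Gaussian with unknown variance and fixed $n$, the tail $\mathbb P(\mathrm{KL}(\bar F_n,y)>x)$ is at least a constant times $e^{-(n-1)x}$. So the uncorrected $L_n$ admits no threshold equivalent to $\log(1/\delta)$.

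## 3 Calibration of the Likelihood Ratio

Some assumption on the family is necessary. Consider the three-dimensional family in which $X=0$ with probability $1-\pi$, and $X$ is otherwise Gaussian with unknown mean and variance. If $\pi=1/n$, then with probability at least $1/e$ exactly one observation is nonzero, and $L_n=\infty$.

### 3.1 Every Sample Size

**Theorem 5.** In a log-concave family of order $r$, for all $y\in\mathcal M$ and all integers $n>m\ge r$,

$$\mathbb E_y\exp\big((n-m)\,\mathrm{KL}(\bar F_n,y)\big)\le(n/m)^d .$$

Equivalently, $\mathbb Ee^{\gamma L_n}\le(1-\gamma)^{-d}$ for $\gamma=1-m/n$. The Wilks limit has moment generating function $(1-\gamma)^{-d/2}$. For even $n\ge2r$, Markov's inequality gives

$$\mathbb P_y\big(L_n\ge2d\log2+2\log(1/\delta)\big)\le\delta .$$

When $r=1$, two observations suffice in every dimension.

### 3.2 The Chi-Square Limit

Let $Q_n=n(\bar F_n-y)^\top\mathrm{Cov}_y(F)^{-1}(\bar F_n-y)$ be the score statistic.

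**Theorem 6.** There is a universal constant $C$ with the following property. Consider a $d$-dimensional log-concave family of order $r$, any $y\in\mathcal M$ and any $n\ge r$. Put $q=n/r$.

1. For every $u>0$,
$$\mathbb P_y\Big(|2L_n-Q_n|>u\big(d/q+\sqrt{d/q}\big)\Big)\le\frac Cu+\frac{Cd}{q^2}.$$
2. The Kolmogorov distance to the chi-square law satisfies
$$\sup_x\big|\mathbb P_y(2L_n\le x)-\mathbb P(\chi^2_d\le x)\big|\le C\Big(\frac{r\sqrt d}{n}\Big)^{1/14}.$$
3. For the product of $d$ exponential laws, which has $r=1$, this distance tends to zero along a sequence of pairs $(n,d)$ only if $n/\sqrt d\to\infty$.

Hence **Wilks' theorem holds uniformly over log-concave natural exponential families if and only if $n/\sqrt d\to\infty$.** For a Gaussian graphical model with $p$ variables and $d$ parameters, it holds when $n\gg p\sqrt d$, whatever the graph and the true precision matrix. For the complete graph, this is the condition $n\gg p^2$ of He et al. (2021).

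To see the difficulty, take $r=1$ and $\sqrt d\ll n\ll d$. The estimator is at Fisher distance about $\sqrt{d/n}\gg1$ from the truth, which is outside the range of a Taylor expansion. We replace the straight segment by a Brownian path run for time $1/n$. Along this path, the Fisher information has drift $O(\sqrt d)$ in operator norm, so it stays almost constant. The sample mean can then be coupled with the endpoint of the path at distance $O(\sqrt d/n)$, and a Taylor expansion is needed only over this last short distance.

### 3.3 Time-Uniform Thresholds

Let $g_m^y$ be the density of $\bar F_m$ under $\nu_y$. We use it as a prior, so the mixing distribution is the law of the estimator computed from $m$ imaginary observations. This resembles the expected-posterior priors of Pérez and Berger (2002).

For a sample of size $n$ with average $z$, the resulting mixture likelihood ratio is

$$M_{n,m}^y(z)=\int_{\mathcal M}e^{n[\mathrm{KL}(z,y)-\mathrm{KL}(z,u)]}\,g_m^y(u)\,du .$$

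**Lemma 7.** In a log-concave family of order $r$, for all $n,m\ge r$ and all $y,z\in\mathcal M$,

$$\log M^y_{n,m}(z)\ \ge\ (n-m)\,\mathrm{KL}(z,y)-\frac d2\log\big(4e(1+2n/m)\big).$$

The bound holds for every $z$, so no preliminary confidence region is needed.

For $x\ge1$, let $\overline W(x)$ be the solution $u\ge1$ of $u-\log u=x$. It satisfies $\overline W(x)=x+\log x+O(1)$.

**Theorem 8.** Let the arms belong to a log-concave family of order $r$. Let $\mathcal S$ be a nonempty set of arms and $D=d|\mathcal S|$. Under any sampling rule, with probability at least $1-\delta$, at all times $t$ such that $\min_{a\in\mathcal S}N_{t,a}>r$,

$$\sum_{a\in\mathcal S}(N_{t,a}-r)\,\mathrm{KL}(F_{t,a},y_a)\le\frac D2\,\overline W\Big(5+\frac2D\log\frac1\delta+\frac4D\sum_{a\in\mathcal S}\log(3+\log_2N_{t,a})\Big).$$

**Corollary 9.** The stopping rule (1) is $\delta$-correct under any sampling rule with

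$$c_{a,b}(N,\delta)=d\,\overline W\Big(5+\frac1d\log\frac{K-1}\delta+\frac2d\sum_{i\in\{a,b\}}\log(3+\log_2N_i)\Big).\tag{2}$$

For Gaussians with unknown variance, $d=2$ and $r=3$. The threshold is then valid from the fourth draw of each arm, and it does not depend on the units of the rewards. Its dependence on $\delta$ is $\log(1/\delta)+2\log\log(1/\delta)$. The KL threshold of Jourdan et al. (2023) has coefficient $4$ in the second term, a data-dependent condition number, and a burn-in that grows as $\delta\to0$.

## 4 Sampling Rule

We use Track-and-Stop (Garivier and Kaufmann, 2016). First draw each arm $r+1$ times, and let $t_0=K(r+1)$. For $t\ge t_0$, choose $w_t\in\arg\max_{w\in\triangle_K}\Phi_{\hat a_t}(w,F_t)$ measurably, and set

$$P_{t+1,a}=r+1+\sum_{s=t_0}^t\Big[(1-s^{-1/2})w_{s,a}+s^{-1/2}/K\Big].$$

Then draw $a_{t+1}\in\arg\max_a(P_{t+1,a}-N_{t,a})$.

**Theorem 10.** In any log-concave family, this sampling rule combined with (1) and (2) is $\delta$-correct. On every instance with a unique best arm,

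$$\lim_{\delta\to0}\frac{\mathbb E_y[\tau_\delta]}{\log(1/\delta)}=T^\star(y).$$

## 5 Conclusion

In log-concave exponential families, the likelihood ratio can be calibrated from $d$ and $r$ alone. It is bounded at the Wilks scale after $2r$ observations, and it follows the Wilks law once $n\gg r\sqrt d$.

We have not optimized the exponent $1/14$ in Theorem 6 or the constant $5$ in Theorem 8. Definition 2 excludes discrete families, and we make no claim for gamma or beta families with unknown shape. Finding a condition that also covers these is an open problem.

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- A. Anastasiou and G. Reinert. Bounds for the asymptotic distribution of the likelihood ratio. *Ann. Appl. Probab.*, 2020.
- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
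- F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*, 2020.
- S. Brazitikos, A. Giannopoulos and M. Pafis. Half-space depth of log-concave probability measures. *Probab. Theory Relat. Fields*, 2024.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- S. R. Chowdhury, P. Saux, O.-A. Maillard and A. Gopalan. Bregman deviations of generic exponential families. *COLT*, 2023.
- T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- T. Cover and Z. Zhang. On the maximum entropy of the sum of two dependent random variables. *IEEE Trans. Inf. Theory*, 1994.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
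- R. Degenne. *Impact of Structure on the Design and Analysis of Bandit Algorithms*. PhD thesis, 2019.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- Y. He, B. Meng, Z. Zeng and G. Xu. On the phase transition of Wilks' phenomenon. *Biometrika*, 2021.
- M. Jourdan, R. Degenne and E. Kaufmann. Dealing with unknown variances in best-arm identification. *ALT*, 2023. arXiv:2210.00974.
- A. Katsevich. Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899, 2023.
- E. Kaufmann and W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
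- B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.
- M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.
- O.-A. Maillard. Boundary crossing probabilities for general exponential families. *Math. Methods Statist.*, 2018.
- J. Pérez and J. Berger. Expected-posterior prior distributions for model selection. *Biometrika*, 2002.
- S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- V. Spokoiny. Parametric estimation. Finite sample theory. *Ann. Statist.*, 2012.
- S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.*, 1938.

## Appendix A. Outline and Notation

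- Appendix B gives basic properties of log-concave families and proves Lemma 4.
- Appendix C proves Theorem 5, Lemma 7, Theorem 8 and Corollary 9.
- Appendix D proves Theorem 6.
- Appendix E proves Theorem 10.

We write $h$ for differential entropy, which is finite for log-concave densities. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. A random vector is *isotropic* if it has mean zero and identity covariance. In Appendix D, $C$ and $c$ are positive universal constants that may change from line to line.

## Appendix B. Log-Concave Families and Characteristic Times

**Basic properties.** Changing $\theta$ multiplies the density of $S_m$ by a log-affine function, so Definition 2 does not depend on $\theta$. Log-concave densities have exponential tails, so $\Theta$ is open. The family is minimal because $S_r$ has a density.

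By standard theory (Barndorff-Nielsen, 1978, Chapter 9; Rockafellar, 1970, Theorem 26.5), $\nabla\phi$ is a diffeomorphism from $\Theta$ onto $\mathcal M$. Its inverse is $\nabla\phi^*$, where $\phi^*$ is the convex conjugate. Moreover $|\nabla\phi^*|\to\infty$ at every boundary point of $\mathcal M$, and

$$\mathrm{KL}(z,y)=\phi^*(z)-\theta_y\cdot z+\phi(\theta_y)=\phi^*(z)-\phi^*(y)-\theta_y\cdot(z-y).\tag{3}$$

For $m\ge r$, $\bar F_m$ has a density and lies in the closure of the convex set $\mathcal M$. It therefore lies in $\mathcal M$ almost surely. Its densities satisfy

$$g_m^y(u)=g_m^z(u)\,e^{m[\mathrm{KL}(u,z)-\mathrm{KL}(u,y)]}.\tag{4}$$

The exponent is affine in $u$ and equals $-m\,\mathrm{KL}(z,y)$ at $u=z$.

**Examples.** Convolutions, products and surjective linear images preserve log-concave densities, by Prékopa's theorem. This gives the first and third examples, since the statistic of an affine subfamily is a linear image of $F$.

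For Gaussians, take $F(x)=(x,xx^\top)$ and the standard normal law. The sample mean and the centered Wishart matrix are independent. So for $m\ge p+2$, the density of $S_m$ at $(s,J)$ is proportional to

$$\det(J-ss^\top/m)^{(m-p-2)/2}\,e^{-\operatorname{Tr}J/2}\ \mathbf 1\{J\succ ss^\top/m\}.$$

The condition $J\succ ss^\top/m$ says that $\begin{pmatrix}m&s^\top\\ s&J\end{pmatrix}$ is positive definite. The determinant of this matrix is $m\det(J-ss^\top/m)$. Since $\log\det$ is concave on the positive definite cone, the density is log-concave.

**Proof of Lemma 4.** Suppose an alternative moves the mean of arm $a$ by squared Mahalanobis distance $x_a$. The cost is $x_a/2$ with known covariance. After optimizing an unknown covariance, it is $\frac12\log(1+x_a)$. Hence $T^\star\ge T^\star_\Sigma$.

Let $(n_a)$ be the optimal allocation for known covariances, scaled to have sum $T^\star_\Sigma$. Then $\sum_an_ax_a/2\ge1$ for every alternative. For $n>0$, the function $x\mapsto\frac{n+1}2\log(1+x)$ is concave, increasing, zero at $0$, and at least $1$ at $x=2/n$. Therefore

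$$\tfrac{n+1}2\log(1+x)\ge\min\{1,nx/2\},$$

which also holds for $n=0$. The allocation $(n_a+1)$ thus has cost at least $1$ against every alternative. Its sum is $T^\star_\Sigma+K$. ∎

## Appendix C. Kullback–Leibler Concentration

### C.1 Fixed Time

The proof conditions on the sum, in the spirit of Csiszár (1984).

**Proof of Theorem 5.** Let $k=n-m$, and let $f_j$ be the density of $S_j$ under $\nu_y$. For almost every $z$ with $f_n(nz)>0$, the conditional law of $S_k$ given $S_n=nz$ has two properties:

- its density with respect to the law of $S_k$ is $s\mapsto f_m(nz-s)/f_n(nz)$;
- its mean is $kz$, by exchangeability.

For any $\lambda\in\mathbb R^d$, the function $s\mapsto e^{\lambda\cdot s}/f_m(nz-s)$ is log-convex, hence convex. Jensen's inequality gives

$$\frac{e^{k\lambda\cdot z}}{f_m(mz)}\le\mathbb E\Big[\frac{e^{\lambda\cdot S_k}}{f_m(nz-S_k)}\ \Big|\ S_n=nz\Big]\le\frac{e^{k[\phi(\theta_y+\lambda)-\phi(\theta_y)]}}{f_n(nz)}.$$

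Taking $\lambda=\theta_z-\theta_y$ yields $e^{k\,\mathrm{KL}(z,y)}f_n(nz)\le f_m(mz)$. Multiply by $n^d$ and integrate over $z$. ∎

With $m=n-1$, Jensen's inequality gives

$$\mathbb E_y\,\mathrm{KL}(\bar F_n,y)\le d\log\frac n{n-1}\le\frac d{n-1}\qquad(n>r).\tag{5}$$

### C.2 One Arm

**Proof of Lemma 7.** Let $N$ be the multiple of $m$ in $[2n+1,2n+m]$. Draw $N$ observations from $\nu_z$. Let $Z$ be their average statistic, and let $Z'$ be the average over the first $m$. Put $U=(z+Z)/2$. Jensen's inequality with respect to the law of $U$ gives

$$\log M^y_{n,m}(z)\ge n\,\mathrm{KL}(z,y)-n\,\mathbb E\,\mathrm{KL}(z,U)+\mathbb E\log g_m^y(U)+h(U).\tag{6}$$

We bound the last three terms.

*Divergence.* Since $U$ is the midpoint of $z$ and $Z$, (3) gives

$$\mathrm{KL}(z,U)+\mathrm{KL}(Z,U)=\phi^*(z)+\phi^*(Z)-2\phi^*(U)=\mathrm{KL}(Z,z)-2\,\mathrm{KL}(U,z).$$

So $\mathrm{KL}(z,U)\le\mathrm{KL}(Z,z)$. By (5), $n\,\mathbb E\,\mathrm{KL}(z,U)\le nd/(N-1)\le d/2$.

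*Prior density.* By (4) and $\mathbb EU=z$,

$$\mathbb E\log g_m^y(U)=\mathbb E\log g_m^z(U)-m\,\mathrm{KL}(z,y).$$

The function $\log g_m^z$ is concave, $z=\mathbb EZ$, and $Z=\mathbb E[Z'\mid Z]$. As in Cover and Zhang (1994), Jensen's inequality gives

$$\mathbb E\log g_m^z(U)\ge\tfrac12\log g_m^z(z)+\tfrac12\mathbb E\log g_m^z(Z)\ge\mathbb E\log g_m^z(Z)\ge\mathbb E\log g_m^z(Z')=-h(Z').$$

*Entropy.* The vector $Z$ is the average of $N/m$ independent copies of $Z'$. The Shannon–Stam inequality states that $e^{2h/d}$ is superadditive over independent summands. Hence

$$h(U)=h(Z)-d\log2\ge h(Z')-\tfrac d2\log(4N/m).$$

Substitute the three bounds in (6), and use $N/m\le1+2n/m$. ∎

### C.3 Several Arms

**Proof of Theorem 8.** Let $k_0=0$ and $k_j=2^{j-1}$ for $j\ge1$. Give arm $a$ the prior

$$\sum_{j\ge0}\frac{g^{y_a}_{r+k_j}}{(j+1)(j+2)}.$$

Let $M_t$ be the product over $a\in\mathcal S$ of the corresponding mixture likelihood ratios. It is a nonnegative martingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$. The rest of the argument is deterministic on this event.

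Fix $\varepsilon\in(0,1]$ and an arm with count $n>r$. Take the largest $j$ with $k_j\le\varepsilon(n-r)$, and put $m=r+k_j$. Then

$$n-m\ge(1-\varepsilon)(n-r),\qquad(j+1)(j+2)\le(3+\log_2n)^2,\qquad m\ge\varepsilon n/2 .$$

For the last inequality, $k_j>\varepsilon(n-r)/2$ when $j\ge1$, and $\varepsilon n<1+r\le2m$ when $j=0$. In particular $1+2n/m\le5/\varepsilon$.

Let $L$ be the left side of the theorem, and put $x=\log(1/\delta)+2\sum_{a\in\mathcal S}\log(3+\log_2N_{t,a})$. Keep only the selected term of each prior and apply Lemma 7. This gives, for every $\varepsilon\in(0,1]$,

$$(1-\varepsilon)L\le x+\tfrac D2\log(20e/\varepsilon).$$

Let $u=2L/D$. If $u\le1$, the claim holds because $\overline W\ge1$. Otherwise take $\varepsilon=1/u$ to obtain

$$u-\log u\le2+\log20+2x/D\le5+2x/D .$$

This is the claimed bound. ∎

**Proof of Corollary 9.** Fix a best arm $a^\star$. Suppose the algorithm stops at time $t$ and recommends a suboptimal arm $a$. The true pair $(y_a,y_{a^\star})$ is feasible in the definition of $C(a,a^\star;N_t-r,F_t)$. So the inequality of Theorem 8 fails for $\mathcal S=\{a,a^\star\}$ at level $\delta/(K-1)$. A union bound over $a$ concludes. ∎

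## Appendix D. Chi-Square Approximation

### D.1 Tools

Let $Z$ be isotropic and log-concave in $\mathbb R^d$. For a function $f$ with $\mathbb Ef(Z)=0$, define the Hilbert norm

$$\|f\|_{-1}=\sup\{\mathbb E[f(Z)g(Z)]:\mathbb E|\nabla g(Z)|^2\le1\}.$$

We use the following known results.

- **(T1)** (Borell's lemma.) $\mathbb E(u\cdot Z)^4\le C|u|^4$.
- **(T2)** (Klartag, 2023.) $\operatorname{Var}g(Z)\le C\log(2d)\,\mathbb E|\nabla g(Z)|^2$ for smooth $g$.
- **(T3)** (Klartag and Lehec, 2025, Theorem 1.4.) The coordinate functions satisfy $\sum_i\|x_i\|_{-1}^2\le Cd$.
- **(T4)** (Barthe and Klartag, 2020; equation (6) in Klartag and Lehec, 2025.) For a polynomial $g$ with $\mathbb E\nabla g(Z)=0$, $\operatorname{Var}g(Z)\le\sum_i\|\partial_ig\|_{-1}^2$.
- **(T5)** (Courtade et al., 2019, Theorem 2.4.) $Z$ has a square-integrable Stein kernel of the form $\tau=\nabla g$. That is, $\mathbb E[Z\cdot f(Z)]=\mathbb E\langle\tau(Z),\nabla f(Z)\rangle$ for every Sobolev vector field $f$, including $f=g$.
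- **(T6)** (Ledoux et al., 2015; see also the proof of Theorem 4.1 in Courtade et al., 2019.) Let $Z_i$ be independent and isotropic with Stein kernels $\tau_i$, and let $\sum_i\alpha_i^2=1$. Then $\sum_i\alpha_iZ_i$ can be coupled with a standard Gaussian $G$ so that $\mathbb E|\sum_i\alpha_iZ_i-G|^2\le\sum_i\alpha_i^4\,\mathbb E\|\tau_i-I\|_{\rm HS}^2$.

**Lemma 11.** For every symmetric matrix $M$ and unit vector $u$,

$$\operatorname{Var}(Z^\top MZ)\le Cd\|M\|_{\rm op}^2,\qquad\sum_i\|\mathbb E[Z_iZZ^\top]\|_{\rm HS}^2\le Cd,\qquad\|\mathbb E[(u\cdot Z)ZZ^\top]\|^2_{\rm HS}\le C\log(2d),$$

where $Z_i$ here denotes a coordinate. Moreover, $\mathbb E\|\tau-I\|_{\rm HS}^2\le Cd$.

*Proof.* Let $J$ be the Gram matrix of the coordinate functions for $\|\cdot\|_{-1}$. By (T4) and (T3),

$$\operatorname{Var}(Z^\top MZ)\le4\operatorname{Tr}(MJM)\le Cd\|M\|^2_{\rm op}.$$

Next, the gradient of $x^\top Mx$ has mean square $4\|M\|_{\rm HS}^2$. Thus $\mathbb E[Z_i\,Z^\top MZ]\le2\|x_i\|_{-1}\|M\|_{\rm HS}$, and (T3) gives the second bound. The third follows from Cauchy–Schwarz and (T2) applied to $x^\top Mx$.

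Finally, taking $f=g$ in (T5) gives $\mathbb E\|\tau\|_{\rm HS}^2\le\sum_i\|x_i\|_{-1}^2\le Cd$. Linear choices of $f$ give $\mathbb E\tau=I$. ∎

### D.2 Derivatives of the Rate Function

After an affine change of $F$, assume that $y=0$ and that $S_r$ is isotropic. Let $\psi$ be the convex conjugate of $\lambda\mapsto\log\mathbb Ee^{\lambda\cdot S_r}$. It is smooth on $\Omega=r\mathcal M$, and $\psi(rz)=r\,\mathrm{KL}(z,0)$. Define

$$R(x)=\psi(x)-|x|^2/2,\qquad H=\nabla^2\psi,\qquad\mathcal G=\{x\in\Omega:\|H(x)-I\|_{\rm op}<1/2\}.$$

Then $R(0)=0$, $\nabla R(0)=0$, $H(0)=I$, and

$$2L_n-Q_n=2q\,R(S_n/q).\tag{7}$$

For $x\in\Omega$, let $Y$ follow the exponential tilt of $S_r$ with mean $x$. Its covariance is $H^{-1}$. The score $\xi=H(Y-x)$ is centered and log-concave, with covariance $H$. Put

$$A_k=\mathbb E[\xi\xi^\top\xi_k],\qquad b=\mathbb E[\xi|\xi|^2],\qquad\zeta=|\xi|^2-\operatorname{Tr}H-b^\top H^{-1}\xi,\qquad B=\sum_k\partial_k^2H .$$

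**Lemma 12.** On $\Omega$, we have $\partial_kH=-A_k$, $\nabla\operatorname{Tr}H=-b$, and

$$B=-\mathbb E[\xi\xi^\top\zeta]+2H^2+2\sum_kA_kH^{-1}A_k.\tag{8}$$

On $\mathcal G$,

$$|b|^2\le Cd,\quad\sum_k\|A_k\|_{\rm HS}^2\le Cd,\quad\Big\|\sum_kA_k^2\Big\|_{\rm op}\le C\log(2d),\quad\|B\|_{\rm op}\le C\sqrt d,\quad\|B\|_1\le Cd .$$

*Proof.* Differentiating the tilted density gives $\partial_k\mathbb Ef=\mathbb E[\partial_kf]+\mathbb E[f\xi_k]$ for functions $f(Y,x)$ that are polynomial in $Y$ and smooth in $x$. Applied to the covariance, this gives $\partial_kH^{-1}=H^{-1}A_kH^{-1}$. Hence $\partial_kH=-A_k$, and taking traces gives $\nabla\operatorname{Tr}H=-b$.

It follows that $\partial_k\xi=-A_kH^{-1}\xi-He_k$, where $(e_k)$ is the standard basis. Therefore

$$\partial_kA_k=\mathbb E[\xi\xi^\top\xi_k^2]-2A_kH^{-1}A_k-2He_ke_k^\top H+\mathbb E[\xi\xi^\top\partial_k\xi_k].$$

Since $\sum_k\partial_k\xi_k=-b^\top H^{-1}\xi-\operatorname{Tr}H$, summing over $k$ gives (8).

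On $\mathcal G$, write $\xi=H^{1/2}Z$ with $Z$ isotropic and $\frac12I\preceq H\preceq\frac32I$. Note that $u^\top\sum_kA_k^2\,u=\|\mathbb E[(u\cdot\xi)\xi\xi^\top]\|_{\rm HS}^2$. The two bounds on $(A_k)$ then follow from Lemma 11.

The variable $\zeta$ is the residual of the linear regression of $|\xi|^2$ on $(1,\xi)$. So

$$\mathbb E\zeta^2+b^\top H^{-1}b=\operatorname{Var}|\xi|^2\le Cd ,$$

which bounds $|b|^2$. For symmetric $M$, it also gives

$$|\langle\mathbb E[\xi\xi^\top\zeta],M\rangle|\le C\sqrt d\,\operatorname{Var}(\xi^\top M\xi)^{1/2}.$$

Taking $M=uu^\top$ and using (T1) bounds the operator norm of $\mathbb E[\xi\xi^\top\zeta]$ by $C\sqrt d$. Taking the supremum over $\|M\|_{\rm op}\le1$ and using Lemma 11 bounds its nuclear norm by $Cd$.

The other two terms of (8) are positive semidefinite. Their traces are at most $Cd$, and their operator norms are at most $C\log(2d)\le C\sqrt d$. ∎

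The next lemma is the self-concordance property used by Bubeck and Eldan (2015).

**Lemma 13.** There is a universal $c_1>0$ such that, for every $x\in\mathcal G$, the closed ball of radius $c_1$ around $x$ lies in $\Omega$, and $\|H\|_{\rm op}\le2$ on it.

*Proof.* For unit vectors $u,e$, (T1) gives $|\partial_e(u^\top Hu)|=|\mathbb E(u\cdot\xi)^2(e\cdot\xi)|\le C\|H\|_{\rm op}^{3/2}$. Along a ray from $x$ inside $\Omega$, the norm $\|H\|_{\rm op}$ therefore cannot rise from $3/2$ to $2$ within some universal distance $c_1$. On this segment $\nabla\psi$ stays bounded. Since $|\nabla\psi|\to\infty$ at $\partial\Omega$, the segment does not reach the boundary. ∎

### D.3 Along a Brownian Path

Put $T=1/q$. We may assume that $T\sqrt d\le c_0$ for a small universal $c_0$. Otherwise parts 1 and 2 of Theorem 6 are trivial for large $C$.

Let $(\beta_t)$ be a standard Brownian motion in $\mathbb R^d$ started at $0$, and let $\sigma$ be its exit time from $\mathcal G$. The control of $H(\beta_t)$ below is modelled on the analysis of the covariance process in stochastic localization (Eldan, 2013). Here the tilt has no quadratic term.

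**Lemma 14.** We have

$$\mathbb P(\sigma\le T)\le CdT^2,\qquad\mathbb E|\nabla R(\beta_{T\wedge\sigma})|^2\le CdT^2,\qquad\mathbb E|R(\beta_{T\wedge\sigma})|\le C\big(\sqrt d\,T^{3/2}+dT^2\big).$$

*Proof.* By Lemma 13, the closure of $\mathcal G$ lies in $\Omega$. So $\|H(\beta_\sigma)-I\|_{\rm op}=1/2$ when $\sigma<\infty$. For $t\le\sigma$, Itô's formula and Lemma 12 give

$$H(\beta_t)-I=-\sum_k\int_0^tA_k\,d\beta_s^k+\frac12\int_0^tB\,ds,\tag{9}$$

$$\nabla R(\beta_t)=\int_0^t(H-I)\,d\beta_s-\frac12\int_0^tb\,ds,\tag{10}$$

$$R(\beta_t)=\int_0^t\nabla R\cdot d\beta_s+\frac12\int_0^t\operatorname{Tr}(H-I)\,ds.\tag{11}$$

*Exit time.* Up to time $T\wedge\sigma$, the drift in (9) has operator norm at most $CT\sqrt d\le1/4$. Let $E_t$ be the martingale part of (9), stopped at $\sigma$. Let $\kappa=C\log(2d)$ be the bound on $\|\sum_kA_k^2\|_{\rm op}$.

The second derivative of $E\mapsto\operatorname{Tr}e^{\lambda E}$ in a symmetric direction $A$ is at most $\lambda^2\operatorname{Tr}(e^{\lambda E}A^2)$. So $e^{-\lambda^2\kappa t/2}\operatorname{Tr}e^{\lambda E_t}$ is a nonnegative supermartingale for every real $\lambda$. Ville's inequality with $\lambda=\pm1/(4\kappa T)$ gives

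$$\mathbb P(\sigma\le T)\le\mathbb P\Big(\sup_{t\le T}\|E_t\|_{\rm op}\ge\tfrac14\Big)\le2d\exp\Big(-\frac1{32\kappa T}\Big)\le CdT^2 .$$

The last step uses $d\le T^{-2}$, so that $\kappa\le C\log(e/T)$.

*Moments.* Evaluate all processes at $t\wedge\sigma$, with $t\le T$. We have $\|B\|_{\rm HS}^2\le\|B\|_{\rm op}\|B\|_1\le Cd^{3/2}$. Itô's isometry in (9) then gives

$$\mathbb E\|H-I\|_{\rm HS}^2\le C(td+t^2d^{3/2})\le Ctd .$$

Inserting this and $|b|^2\le Cd$ in (10) gives $\mathbb E|\nabla R|^2\le Ct^2d$.

The trace of (9) has martingale part $-\int b\cdot d\beta$ and drift rate at most $Cd$ in absolute value. So $\mathbb E|\operatorname{Tr}(H-I)|\le C(\sqrt{td}+td)$. Inserting the last two bounds in (11) proves the bound on $R$. ∎

### D.4 Proof of Theorem 6

Split the sample into $\lfloor q\rfloor$ blocks with sizes $m_i\in[r,2r)$. Then

$$S_n/\sqrt q=\sum_i\alpha_iZ_i,\qquad\alpha_i^2=m_i/n\le2T,\qquad\sum_i\alpha_i^2=1,$$

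where the normalized block sums $Z_i$ are independent, isotropic and log-concave.

**Part 1.** By (T6) and Lemma 11, we can couple $S_n$ with $\beta_T$ so that $\Delta=S_n/q-\beta_T$ satisfies $\mathbb E|\Delta|^2\le CdT^2$. Extend the coupling to the whole path with an independent Brownian bridge.

Let $\mathcal E=\{\sigma>T,\ |\Delta|\le c_1\}$. Lemma 14 and Markov's inequality give $\mathbb P(\mathcal E^c)\le CdT^2$. On $\mathcal E$, Lemma 13 gives

$$|R(S_n/q)|\le|R(\beta_T)|+|\nabla R(\beta_T)|\,|\Delta|+|\Delta|^2 .$$

By (7), Lemma 14 and Cauchy–Schwarz,

$$\mathbb E\big[|2L_n-Q_n|\,\mathbf 1_{\mathcal E}\big]\le C\big(\sqrt{d/q}+d/q\big),\qquad\mathbb P(\mathcal E^c)\le Cd/q^2.\tag{12}$$

Markov's inequality proves part 1.

**Part 2.** We have

$$Q_n=\sum_i\alpha_i^2|Z_i|^2+\sum_{i\ne j}\alpha_i\alpha_j\,Z_i\cdot Z_j .$$

If the $Z_i$ are replaced by independent standard Gaussians $G_i$, this expression has law $\chi^2_d$. In both cases the first sum has mean $d$ and variance at most $Cd/q$, by Lemma 11.

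For the second sum we use Lindeberg's method, replacing one $Z_i$ by $G_i$ at a time. At step $i$, the sum depends on $Z_i$ only through $2\alpha_iZ_i\cdot Y_i$, where $Y_i$ is the weighted sum of the other vectors. Given those vectors, $Z_i\cdot Y_i$ and $G_i\cdot Y_i$ have the same first two moments. The vector $Y_i$ is centered and log-concave with covariance at most $I$. So (T1) gives

$$\mathbb E|Z_i\cdot Y_i|^3+\mathbb E|G_i\cdot Y_i|^3\le C\,\mathbb E|Y_i|^3\le Cd^{3/2}.$$

Also $\sum_i\alpha_i^3\le\sqrt{2/q}$. Put $V_0=(\chi_d^2-d)/\sqrt d$. Taylor's formula gives, for smooth $f$,

$$\Big|\mathbb Ef\Big(\frac{Q_n-d}{\sqrt d}\Big)-\mathbb Ef(V_0)\Big|\le\frac C{\sqrt q}\big(\|f'\|_\infty+\|f'''\|_\infty\big).\tag{13}$$

Let $V=(2L_n-d)/\sqrt d$ and $\varepsilon=\sqrt d/q$, so that $1/q\le\varepsilon\le1$. Let $f$ be a smooth step from $1$ to $0$ over an interval of length $\eta\le1$. By (12) and (13),

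$$|\mathbb Ef(V)-\mathbb Ef(V_0)|\le C\sqrt\varepsilon/\eta^3 .$$

Uniformly in $d$, the law of $V_0$ gives mass at most $C\sqrt\eta$ to any interval of length $\eta$. The Kolmogorov distance is therefore at most $C(\sqrt\varepsilon/\eta^3+\sqrt\eta)$. Take $\eta=\varepsilon^{1/7}$.

**Part 3.** Here $L_n$ is a sum of $d$ independent copies of $\ell=n(\bar X-1-\log\bar X)$, where $\bar X$ is the mean of $n$ standard exponentials. Chernoff's bound gives $\mathbb P(\ell>x)\le2e^{-x}$, so $\operatorname{Var}V\le C$. The standard expansion of the digamma function gives

$$\mathbb E[2\ell]=2n\Big(\log n-\frac{\Gamma'(n)}{\Gamma(n)}\Big)\ge1+\frac1{6n}-\frac1{60n^3}\ge1+\frac1{7n}.$$

Thus $\mathbb EV\ge\sqrt d/(7n)$.

Suppose the Kolmogorov distance tends to zero. Then the medians of $V$ are bounded, and so are its second moments. Integrating the difference of the distribution functions gives $\mathbb EV-\mathbb EV_0\to0$. Since $\mathbb EV_0=0$, we get $\sqrt d/n\to0$. ∎

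## Appendix E. Expected Sample Complexity

**Proof of Theorem 10.** Correctness is Corollary 9, and the lower bound is Lemma 3. The upper bound follows the scheme of Garivier and Kaufmann (2016).

Write $\Phi=\Phi_{a^\star}$ and $\gamma^\star=1/T^\star(y)$. We have $\gamma^\star<\infty$ because $v$ is not constant. We have $\gamma^\star>0$ because $v$ is continuous and $\mathrm{KL}(y_a,\cdot)$ is bounded away from zero outside any neighborhood of $y_a$. As a function of $w$, $\Phi$ is nondecreasing, homogeneous and superadditive. Fix $\eta\in(0,\gamma^\star/5)$.

*Continuity.* Take a closed ball of radius $\rho$ around $y_a$ inside $\mathcal M$. Fenchel's inequality at the point $y_a+\rho\theta_\lambda/|\theta_\lambda|$ gives $\rho|\theta_\lambda|\le\mathrm{KL}(y_a,\lambda)+C_y$ for all $\lambda\in\mathcal M$, where $C_y$ does not depend on $\lambda$. By (3),

$$\sup_{\lambda\in\mathcal M}\frac{|\mathrm{KL}(z_a,\lambda)-\mathrm{KL}(y_a,\lambda)|}{1+\mathrm{KL}(y_a,\lambda)}\longrightarrow0\qquad\text{as }z_a\to y_a .$$

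So $y$ has a product neighborhood $\mathcal I$ on which $a^\star$ is the unique best arm and $|\Phi(w,z)-\Phi(w,y)|\le\eta$ for all $w\in\triangle_K$.

*Tracking.* The arm drawn at time $t+1$ satisfies $P_{t+1,a}>N_{t,a}$. By induction, $N_{t,a}\le P_{t,a}+1$ for all $a$. Both vectors sum to $t$, so $N_{t,a}\ge P_{t,a}-K$. For $t$ above a deterministic constant, this gives

$$N_{t,a}-r\ge\frac{\sqrt t}K+\sum_{s=t_0}^{t-1}(1-s^{-1/2})w_{s,a}.\tag{14}$$

*Stopping.* Let $\mathcal E_t$ be the event that $F_s\in\mathcal I$ for all $s\in[\sqrt t,t]$. For large $t$, every count on this interval is at least $t^{1/4}/K$, by (14). Chernoff's bound and a union bound over the counts give $\sum_t\mathbb P(\mathcal E_t^c)<\infty$.

On $\mathcal E_t$, we have $\Phi(w_s,y)\ge\gamma^\star-2\eta$ for $s\in[\sqrt t,t]$. Hence there is a constant $t_\eta$, independent of $\delta$, such that for $t\ge t_\eta$, on $\mathcal E_t$,

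$$\Phi(N_t-r,F_t)\ge(\gamma^\star-2\eta)\sum_{\sqrt t\le s<t}(1-s^{-1/2})-\eta t\ge(\gamma^\star-4\eta)t .$$

We also have $\overline W(x)\le(1+\eta)x+C_\eta$. After enlarging $t_\eta$, every threshold (2) at time $t\ge t_\eta$ is therefore at most $(1+\eta)\log(1/\delta)+\eta t$. So $\tau_\delta\le t$ on $\mathcal E_t$ whenever $t\ge t_\eta$ and $(\gamma^\star-5\eta)t>(1+\eta)\log(1/\delta)$. It follows that

$$\mathbb E_y[\tau_\delta]\le t_\eta+1+\frac{(1+\eta)\log(1/\delta)}{\gamma^\star-5\eta}+\sum_{t\ge t_\eta}\mathbb P(\mathcal E_t^c).$$

Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\eta\to0$. ∎
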